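# Tight Memory–Regret Trade-offs against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $n$ experts over $T$ rounds when the learner keeps $S$ bits of memory, reads $q$ losses per round, and faces an adversary that sees its past plays. For full feedback and long horizons, Peng and Rubinstein (2023) placed the optimal regret between $\tilde\Omega(Tn/S^2)$ and $\tilde O(T\sqrt n/S)$. We close this quadratic gap and determine the trade-off for every amount of feedback. For all $S$ up to a constant fraction of $n$, the minimax regret is

$$T\cdot\min\left\{1,\sqrt{\frac{n}{\min\{q,S\}\,\min\{T,S\}}}\right\}$$

within a factor $O(\log^3 n)$. In particular, a bandit learner needs $\Omega(n)$ bits to have sublinear regret. If the adversary also sees which losses were read, the same formula holds with $\min\{q,S\}$ replaced by $qS/n$.

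## 1 Introduction

Consider a learner that repeatedly follows one of $n$ experts but cannot store a number for each of them. A small device that selects items from a large catalogue is an example. It can track only a few items at a time, and its environment may react to the items it has shown. Its goal is to do almost as well as the best single expert in hindsight.

Two neighbouring problems are well understood. With unlimited memory and full feedback, exponential weights has regret $O(\sqrt{T\log n})$, even if the losses react to past plays. With $S$ bits and losses fixed in advance, the optimal regret is $\tilde\Theta(\sqrt{nT/S})$. When both difficulties are present, the memory needed for regret $\varepsilon T$ was known only to lie between about $\sqrt{n/\varepsilon}$ and $\sqrt n/\varepsilon$.

We show that the larger quantity is correct, and we solve the problem for any number $q$ of loss queries per round. The table gives the regret per round for $T\ge S$. All entries are capped at one and omit logarithms.

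| Feedback | Peng and Rubinstein (2023) | This paper (tight) |
|---|---|---|
| Full | between $n/S^2$ and $\sqrt n/S$ | $\sqrt n/S$ |
| $q\le S$ queries, hidden from the adversary | not treated | $\sqrt{n/(qS)}$ |
| $q$ queries, visible to the adversary | not treated | $n/(S\sqrt q)$ |

Our algorithm, Poisson Alarm Hedge (PA-Hedge), watches a random collection of experts. An expert that keeps beating the current recommendation raises an alarm and enters a small pool. Given everything the adversary has seen, the watched experts that have not raised an alarm still form a Poisson process. The adversary therefore cannot aim at them.

Our lower bound hides a set of slightly better experts and suspends an expert's advantage once it is played. The difficulty is that the learner's memory may encode an arbitrary function of the hidden set. We overcome it by activating only a fresh random half of the set in each epoch. This lets us analyse one active expert at a time.

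## 2 Related Works

Srinivas et al. (2022) introduced the memory-bounded experts problem and proved an $\Omega(\sqrt{nT/S})$ lower bound using biased coins. Peng and Zhang (2023) obtained sublinear regret in sublinear space against an oblivious adversary, and Peng and Rubinstein (2023) matched the lower bound.

Peng and Rubinstein (2023) is also the closest work on adaptive adversaries. With full feedback, they give regret $\tilde O(\sqrt{nT/S}+T\sqrt n/S)$. They also prove that regret $o(\varepsilon^2T)$ requires $\tilde\Omega(\sqrt n/\varepsilon)$ space, using a direct-product theorem for set disjointness. The full-feedback case of our upper bound is thus theirs, while the matching lower bound and the query-limited bounds are new. We borrow two of their design ideas: an adversary that keeps a special set and attacks recently played experts, and a learner that combines short-lived samples with a longer-lived pool. Woodruff, Zhang and Zhou (2023) study adaptive inputs when the learner outputs only a binary prediction, which is a different problem.

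Without a memory limit, Seldin et al. (2014) show that $q$ queries per round give regret $\tilde\Theta(\sqrt{nT/q})$. With polylogarithmic memory and oblivious losses, Braverman et al. (2026) obtain $\tilde O(\sqrt{nT})$ from two queries, and Xing et al. (2026, Appendix D) report this rate from one query. Our lower bound shows that these guarantees cannot extend to adaptive adversaries.

Several of our tools have earlier sources. Lemma 5 is a version of the hide-and-seek bound of Shamir (2014). Subsampling a secret to defeat bounded storage goes back to Nisan and Zuckerman (1996). Our alarms are a sampled form of the cumulative-sum test of Page (1954), and the pool runs Hedge (Freund and Schapire, 1997).

## 3 Problem Formulation

Fix integers $n\ge2$, $T\ge1$, $S\ge1$ and $1\le q\le n$. The learner has a state in $\{0,1\}^S$ with a fixed initial value. Round $t$ has three steps.

1. The adversary chooses $\ell_t\in[0,1]^n$ using its own randomness and the past plays $i_1,\dots,i_{t-1}$.
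2. The learner plays $i_t\in[n]$ and is charged $\ell_t(i_t)$.
3. The learner queries at most $q$ coordinates of $\ell_t$, possibly adaptively, and updates its state.

The learner sees only the losses it queries. Its rules may be randomized, may depend on $t$, and are computationally unrestricted. Full feedback is the case $q=n$. A bandit learner has $q=1$ and always queries $i_t$. Queries are hidden from the adversary until Section 6.

The regret is

$$R=\mathbb E\Big[\sum_{t=1}^T\ell_t(i_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i)\Big].$$

Let $R^*$ be its infimum over learners of its supremum over adversaries. Throughout,

$$\beta=\min\{T,S\},\qquad \Lambda=\lceil5\ln(2n)\rceil .$$

We use the Chernoff bound in the following form. If $Y$ is Poisson or binomial with mean at most $\mu$, then

$$\Pr(Y\ge y)\le e^{2\mu-y}.\tag{1}$$

## 4 PA-Hedge Algorithm

PA-Hedge restarts from scratch every $B$ rounds. Its other inputs are a size $k$ and an inverse sampling rate $g$. These integers satisfy $1\le B\le k/\Lambda$, $k\le n$ and $1\le g\le200n$.

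Let $\varepsilon$ be the smallest multiple of $1/B$ that is at least $\Lambda^{3/2}\sqrt{gn/(kB)}$. If $\varepsilon>1$, the algorithm always plays expert 1. Otherwise, set

$$\eta=\frac{\varepsilon}{g\Lambda},\qquad H=\Big\lceil\frac\Lambda\eta\Big\rceil+1,\qquad p=\frac{k}{n(H+2)},\qquad h(x)=\min\{1,e^{\eta(x-H)}\}.$$

Since $H+2\le5g\Lambda^2/\varepsilon$ and $\varepsilon^2B\ge\Lambda^3gn/k$, we have

$$\Lambda/\eta\le\varepsilon B,\qquad H+1\le\Lambda/p\le5\varepsilon B.\tag{2}$$

Observed losses are rounded down to the grid $\mathbb G=\frac1B\mathbb Z$. This changes the regret of an epoch by at most 1, so in the analysis $\ell_t$ denotes the rounded loss.

The algorithm stores two structures, both initially empty.

- A multiset of **markers** $(i,x)$, each consisting of an expert $i$ and a score $x\in\mathbb G$.
- A **pool** of $J=31\Lambda B+1$ slots, each of which can hold one expert. The last slot is never filled.

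**Algorithm 1: one epoch of PA-Hedge.** For $t=1,\dots,B$:

1. Each marker $(i,x)$ independently raises an alarm with probability $h(x)$, and is deleted if it does. Let $A_t$ be the multiset of experts on these markers.
2. Put the members of $A_t$ into empty slots, in increasing order, while room remains. Draw the *recommendation* $a_t$ uniformly from $A_t$. If $A_t$ is empty, set $a_t=1$.
3. Draw a slot $j$ with probability $w_t(j)\propto\exp(-\eta\sum_{s<t}z_s(j))$. Play its expert, or play $a_t$ if the slot is empty.
4. Add $\mathrm{Poisson}(np)$ independent markers, each uniform on $[n]\times(\mathbb G\cap(-1,0])$.
5. Let $Q_t$ contain each expert independently with probability $1/g$. Define
$$\hat\ell_t(i)=g\,\ell_t(i)\mathbf 1\{i\in Q_t\},\qquad \gamma_t(i)=\ell_t(a_t)-\hat\ell_t(i)-2\varepsilon .$$
6. Replace each marker $(i,x)$ by $(i,x+\gamma_t(i))$, and delete it if its score is now at most 0.
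7. Set $z_t(j)=\hat\ell_t(i)$ if slot $j$ holds $i$, and $z_t(j)=\ell_t(a_t)$ if it is empty.

Membership in $Q_t$ needs to be drawn only for experts that appear in a marker or a slot. The learner queries those that belong to $Q_t$, together with $a_t$ and $i_t$. For each slot it stores only the expert and the running sum of $z_t(j)$.

## 5 Main Result

**Theorem 1.** There are absolute constants $c,C>0$ such that, with $d=\min\{q,S\}$,

$$c\,T\min\Big\{1,\sqrt{\frac n{d\beta}}\Big\}\ \le\ R^*\ \le\ C\,T\min\Big\{1,\ \Lambda^3\sqrt{\frac n{d\beta}}\Big\}.$$

The upper bound holds for $S\le n$. The lower bound holds for $S\le2^{-25}n$, even if the learner has free access to a private random string.

Lemmas 1–4 lead to the upper bound, and Lemmas 5 and 6 to the lower bound. We have not optimized constants.

### 5.1 Upper bound

We first analyse one epoch with $\varepsilon\le1$ and no cap on resources.

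Let $\mathcal F_t$ be generated by the earlier epochs, the adversary's coins, the uniform random variables used to draw slots, and $(A_s,a_s,Q_s)_{s<t}$. The markers affect the plays only through $A_s$ and $a_s$. Hence, by induction, $i_1,\dots,i_{t-1}$ and $\ell_1,\dots,\ell_t$ are $\mathcal F_t$-measurable.

The first lemma describes the markers as they appear to an observer who knows $\mathcal F_t$.

**Lemma 1.** Given $\mathcal F_t$, the numbers of markers at the sites $(i,x)$, $x>0$, at the start of round $t$ are independent Poisson variables. Their means satisfy $f_1=0$ and, for $y>0$ and $x=y-\gamma_t(i)$,

$$f_{t+1}(i,y)=\begin{cases}(1-h(x))f_t(i,x),&x>0,\\ p/B,&-1<x\le0.\end{cases}\tag{3}$$

In particular, $f_t\le p/B$, and $f_t(i,x)=0$ for $x>H+1$. Given $\mathcal F_t$, the multiplicities of the experts in $A_t$ are independent Poisson variables with means $\lambda_t(i)=\sum_xh(x)f_t(i,x)$.

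*Proof.* We use induction on $t$. By Poisson thinning, the counts of alarming and silent markers are all independent, with means $hf_t$ and $(1-h)f_t$.

The triple $(A_t,a_t,Q_t)$ depends only on the alarming markers and fresh coins. Conditioning on it therefore leaves the law of the silent markers unchanged.

Step 4 adds independent Poisson counts of mean $p/B$ at the sites with score in $(-1,0]$. Step 6 shifts the sites of expert $i$ by $\gamma_t(i)$, which is an $\mathcal F_{t+1}$-measurable grid point smaller than 1. This proves (3). The bounds on $f_t$ follow from (3), because $h(x)=1$ for $x\ge H$. ∎

Next, an expert cannot gain much on the recommendations without raising an alarm. Let $\tau_i$ be the first round with $i\in A_t$, or $B+1$ if there is none.

**Lemma 2.** With probability at least $1-ne^{-\Lambda}$, every expert $i$ satisfies

$$\sum_{t<\tau_i}\big(\ell_t(a_t)-\hat\ell_t(i)\big)\le12\varepsilon B .$$

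*Proof.* Let $\mu_t(i)=\sum_xf_t(i,x)$, so that $0\le\mu_t(i)\le p(H+1)$. We track this mass through one round.

- Alarms remove mass $\lambda_t(i)$.
- If $\gamma_t(i)\ge0$, exactly $B\gamma_t(i)$ new sites move above zero, adding mass $p\gamma_t(i)$.
- If $\gamma_t(i)<0$, exactly $B|\gamma_t(i)|$ positive sites move to zero or below, removing mass at most $p|\gamma_t(i)|$.

Thus $\mu_{t+1}(i)\ge\mu_t(i)-\lambda_t(i)+p\gamma_t(i)$. Summing over $t$ gives

$$\sum_{t<\tau_i}\gamma_t(i)\le H+1+\frac1p\sum_{t<\tau_i}\lambda_t(i).$$

By Lemma 1, $\Pr(i\notin A_t\mid\mathcal F_t)=e^{-\lambda_t(i)}$. So $\mathbf 1\{\tau_i>t\}\exp(\sum_{s\le t}\lambda_s(i))$ is a nonnegative martingale of mean 1. By the maximal inequality, $\sum_{t<\tau_i}\lambda_t(i)\le\Lambda$ except with probability $e^{-\Lambda}$.

Take a union bound over $i$. By (2), the sum in the statement is at most $2\varepsilon B+H+1+\Lambda/p\le12\varepsilon B$. ∎

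Because the recommendation is a random alarm, the experts that are likely to raise alarms cannot all gain on it. This keeps the pool small.

**Lemma 3.** With probability at least $1-3n^2e^{-\Lambda}$, we have $|A_t|\le31\Lambda$ for all $t\le B$.

*Proof.* Let $Z_t=\sum_i\lambda_t(i)$. A silent marker has score $x<H$, so $h(x+\gamma)\le h(x)e^{\eta\gamma}$ for every $\gamma$. New markers contribute at most $np\,h(1)\le ke^{-\Lambda}\le1/B$ to $Z_{t+1}$. Therefore

$$Z_{t+1}\le\sum_i\lambda_t(i)e^{\eta\gamma_t(i)}+\frac1B.\tag{4}$$

If $A_t\ne\emptyset$, put $\pi_t=\lambda_t/Z_t$ and $V_t=\sum_i\pi_t(i)e^{\eta\gamma_t(i)}$. Otherwise put $V_t=1$.

Condition on $\mathcal F_t$ and on $A_t\neq\emptyset$. Then $a_t$ has law $\pi_t$. The variables $W_i=\ell_t(a_t)-\hat\ell_t(i)$ therefore satisfy

$$W_i\le1,\qquad\sum_i\pi_t(i)\,\mathbb EW_i=0,\qquad\mathbb EW_i^2\le1+g\le2g.$$

Put $\nu=\Lambda\eta=\varepsilon/g\le1$. Jensen's inequality and the bound $e^u\le1+u+u^2$ for $u\le1$ give

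$$\mathbb EV_t^\Lambda\le e^{-2\nu\varepsilon}\sum_i\pi_t(i)\,\mathbb Ee^{\nu W_i}\le e^{-2\nu\varepsilon}(1+2g\nu^2)\le1 .$$

Hence $\mathbb E[V_t^\Lambda\mid\mathcal F_t]\le1$. By Markov's inequality, a fixed interval $I$ has $\prod_{t\in I}V_t>e$ with probability at most $e^{-\Lambda}$. Also, $\Pr(Z_t>\Lambda,\ A_t=\emptyset)\le e^{-\Lambda}$. We exclude these events for all $I$ and $t$, at a cost of $(B^2+B)e^{-\Lambda}$.

We always have $V_t\ge e^{-3\eta g}\ge1/2$. So whenever $Z_t>\Lambda$, inequality (4) gives

$$Z_{t+1}\le Z_tV_t+1/B\le Z_tV_te^{1/B}.$$

Suppose that $Z_t>\Lambda$, and let $s<t$ be the last round with $Z_s\le\Lambda$. Such a round exists because $Z_1=0$. By (4), $Z_{s+1}\le e^\eta\Lambda+1\le2\Lambda$. Consequently,

$$Z_t\le2\Lambda\cdot e\cdot\prod_{s<u<t}V_u\le2e^2\Lambda\le15\Lambda .$$

Finally, (1) gives $\Pr(Z_t\le15\Lambda,\ |A_t|>31\Lambda)\le e^{-\Lambda}$ for each $t$. The total failure probability is at most $(B^2+2B)e^{-\Lambda}\le 3n^2e^{-\Lambda}$. ∎

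**Lemma 4.** The expected regret of one epoch is $O(\varepsilon B)$.

*Proof.* For nonnegative losses, Hedge satisfies the standard pathwise inequality

$$\sum_t\langle w_t,z_t\rangle\le\min_j\sum_tz_t(j)+\frac{\ln J}\eta+\frac\eta2\sum_t\langle w_t,z_t^2\rangle .$$

Condition on the run before Step 3 of round $t$. Then $\langle w_t,z_t\rangle$ and $\ell_t(i_t)$ have the same expectation, and $\langle w_t,z_t^2\rangle$ has expectation at most $g$. Since $\ln J\le\Lambda$,

$$\mathbb E\sum_t\ell_t(i_t)\le\mathbb E\min_j\sum_tz_t(j)+\frac\Lambda\eta+\frac{\eta gB}2.\tag{5}$$

The events of Lemmas 2 and 3 both hold with probability at least $1-1/B$. On them the pool never overflows. So for each expert $i$, some slot is empty before round $\tau_i$ and holds $i$ from then on. If $\tau_i=B+1$, the last slot serves this purpose. Off these events, the last slot still has total loss at most $B$. Thus

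$$\mathbb E\min_j\sum_tz_t(j)\le\mathbb E\min_i\sum_t\hat\ell_t(i)+12\varepsilon B+1.\tag{6}$$

Since $\eta g\le1$, the conditional expectation of $e^{\eta(\hat\ell_t(i)-\ell_t(i))}$ is at most $e^{\eta^2g}$. Multiplying over $t$, summing over $i$ and applying Jensen's inequality gives

$$\mathbb E\max_i\sum_t\big(\hat\ell_t(i)-\ell_t(i)\big)\le\frac\Lambda\eta+\eta gB.\tag{7}$$

Combine (5)–(7) with (2), using $\eta g\le\varepsilon$ and $\varepsilon B\ge1$. ∎

*Proof of the upper bound in Theorem 1.* Let $c_0$ be a small constant, and choose

$$k=\lfloor c_0S/\Lambda\rfloor,\qquad B=\min\{T,\lfloor k/\Lambda\rfloor\},\qquad g=\lceil200k/q\rceil .$$

If $q<3\Lambda$ or $k<\Lambda$, then $d=O(\Lambda^2)$. Since $\beta\le n$, the claim then follows from $R\le T$. We exclude these cases.

We make the algorithm abort an epoch if it would exceed $4k$ markers or $q$ queries in a round. After aborting, it plays expert 1 until the epoch ends.

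*Memory.* There are at most $4k$ markers and $31k+1$ slots. Each is described by two integers bounded by a polynomial in $n$. The state has $O(k\Lambda)$ bits, which is at most $S$ when $c_0$ is small.

*Aborts.* In the uncapped run, Lemma 1 shows that the number of markers after Step 4 is conditionally Poisson with mean at most $np(H+2)=k$. By (1), it exceeds $4k$ with probability at most $e^{-\Lambda}$.

Otherwise at most $35k$ experts are stored. The number of them in $Q_t$ is conditionally binomial with mean at most $0.175q$. By (1), it exceeds $q-2$ with probability at most $e^{1-0.65q}\le e^{-\Lambda}$.

The capped and uncapped runs thus differ with probability at most $2Be^{-\Lambda}\le1/B$. This adds $O(1)$ to the expected regret of the epoch.

*Regret.* The total regret is at most the sum of the epoch regrets, where a short last epoch is padded with zero losses. By Lemma 4 it is $O(\varepsilon T)$, and this bound is trivial when $\varepsilon>1$. Finally, $g/k=O(\Lambda/d)$ and $1/B=O(\Lambda^2/\beta)$, so $\varepsilon=O(\Lambda^3\sqrt{n/(d\beta)})$. ∎

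### 5.2 Lower bound

Fix $0<\delta\le1/4$. For $D\subseteq[n]$, call a random vector in $\{0,1\}^n$ *$D$-biased* if its coordinates are independent, with mean $1/2-\delta$ on $D$ and $1/2$ elsewhere.

The next lemma says that short messages can be sensitive to the bias of only a few coordinates.

**Lemma 5.** Let $X^1,\dots,X^w$ be independent $D$-biased vectors. Let the message $Y_s$ be a fixed function of $X^s$ and $Y_1,\dots,Y_{s-1}$ that takes at most $2^\kappa$ values given the earlier messages. Write $P_D$ for the law of $(Y_1,\dots,Y_w)$. Then

$$\sum_{i\notin D}\mathrm{KL}(P_D\,\|\,P_{D\cup\{i\}})\le6\delta^2\kappa w .$$

*Proof.* By the chain rule, it suffices to prove the bound $6\delta^2\kappa$ for a single message $Y=Y(X)$.

For $i\notin D$, let $\sigma_i=1-2X_i$ and $\psi_i=\mathbb E_D[\sigma_i\mid Y]$. Adding $i$ to $D$ multiplies the probability of $X$ by $1+2\delta\sigma_i$. It therefore multiplies the probability of $Y$ by $1+2\delta\psi_i$.

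We have $\mathbb E_D\psi_i=0$, and $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$. So the divergence for coordinate $i$ is at most $4\delta^2\,\mathbb E_D\psi_i^2$.

Pinsker's inequality gives $\mathbb E_D\psi_i^2\le2I(\sigma_i;Y)$. Independence of the coordinates gives $\sum_iI(\sigma_i;Y)\le I(X;Y)\le\kappa\ln2$. The claim follows because $8\ln2<6$. ∎

The following lemma controls what the learner remembers from earlier epochs. A short string can determine the last element of a hidden set from all the others. It cannot help much in guessing a new element while half of the set is still unknown.

**Lemma 6.** Let $4m\le n$, and let $\theta=(\theta_1,\dots,\theta_{2m})$ be a uniformly random sequence of distinct experts. Let $M$ take at most $2^{m/128}$ values. Suppose that the law of $(M,\theta)$ is invariant under permutations of the entries of $\theta$. If a set $U=U(M,\theta_1,\dots,\theta_{m-1})$ always has size at most $n/256$, then

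$$\Pr(\theta_m\in U)\le5/256 .$$

*Proof.* By symmetry,

$$(m+1)\Pr(\theta_m\in U)=\mathbb E\,|U\cap\{\theta_m,\dots,\theta_{2m}\}|.$$

Condition on $\theta_1,\dots,\theta_{m-1}$ only. For each possible value $a$ of $M$, let $N_a$ count the remaining entries that lie in the fixed set $U(a,\theta_1,\dots,\theta_{m-1})$.

Each successive entry lies in this set with conditional probability at most $(n/256)/(n/2)=1/128$. Hence $\mathbb E2^{N_a}\le(1+1/128)^{m+1}$, and

$$\mathbb EN_M\le\mathbb E\max_aN_a\le\log_2\sum_a\mathbb E2^{N_a}\le\frac m{128}+\frac{3(m+1)}{256}.$$

Dividing by $m+1$ completes the proof. ∎

*Proof of the lower bound in Theorem 1.* Set

$$m=\min\{T,128S\}\le2^{-18}n,\qquad b=dm,\qquad\delta=\min\big\{1/4,\ 2^{-14}\sqrt{n/b}\big\}.$$

*The adversary.* It draws a uniformly random set $\Theta$ of $2m$ experts once. It then divides time into epochs of $m$ rounds, the last of which may be shorter.

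In each epoch it draws a fresh uniform ordering $\theta_1,\dots,\theta_{2m}$ of $\Theta$ and calls the first $m$ experts *active*. In each round it draws a fresh vector $X$ biased on the active set. An expert already played in the current epoch is *masked* and has loss $1/2$. Every other expert $i$ has loss $X_i$.

This strategy is the same for all learners. We may therefore fix the learner's randomness and assume that it is deterministic.

*One epoch.* Let $M$ be the state at the start of an epoch. If $m=T$, then $M$ is constant. Otherwise it takes at most $2^S=2^{m/128}$ values. Since the ordering is fresh, $(M,\theta)$ has the symmetry required by Lemma 6.

Fix a value of $M$. If $S\le q$, define the message of a round to be the new state. If $q<S$, define it to be the sequence of answers to the unmasked queries. In both cases it takes at most $2^d$ values given the earlier messages. The messages determine all states, plays and masks. So Lemma 5 applies with $\kappa w\le b$.

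For $D=\{\theta_1,\dots,\theta_{m-1}\}$, the law $P_D$ describes a hypothetical epoch that starts in state $M$ and has active set $D$. Let $U(M,D)$ be the set of experts $i\notin D$ for which

$$P_D(i\text{ is played})>2^{-8}\qquad\text{or}\qquad\mathrm{KL}(P_D\,\|\,P_{D\cup\{i\}})>2^{-15}.$$

At most $m$ experts are played in an epoch. Together with Lemma 5, this gives

$$|U|\le2^8m+2^{15}\cdot6\delta^2b\le2^{-9}n.\tag{8}$$

If $i\notin U\cup D$, Pinsker's inequality shows that $P_D$ and $P_{D\cup\{i\}}$ are within $2^{-8}$ in total variation. Hence $P_{D\cup\{i\}}(i\text{ is played})\le2/256$.

Given $(M,\theta)$, the real epoch has law $P_{D\cup\{\theta_m\}}$. Lemma 6 now yields

$$\Pr(\theta_m\text{ is played in the epoch})\le\frac2{256}+\frac5{256}<\frac1{32}.\tag{9}$$

By symmetry, the same bound holds for each of $\theta_1,\dots,\theta_m$.

*The regret.* A play has conditional expected loss $1/2-\delta$ if it is the first play of an active expert in the epoch. Otherwise it has conditional expected loss $1/2$. By (9),

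$$\mathbb E\sum_t\ell_t(i_t)\ge\frac T2-\delta\Big\lceil\frac Tm\Big\rceil\frac m{32}\ge\frac T2-\frac{\delta T}{16}.\tag{10}$$

In each epoch, a uniform member of $\Theta$ is active with probability $1/2$. If it is active, (9) shows that it is masked in at most half of the rounds in expectation. Therefore

$$\mathbb E\min_i\sum_t\ell_t(i)\le\mathbb E\,\frac1{2m}\sum_{i\in\Theta}\sum_t\ell_t(i)\le\frac T2-\frac{\delta T}4.\tag{11}$$

The regret is at least $\delta T/8$. Since $b\le128d\beta$, this is the claimed bound. ∎

With $q=n$ and $\sqrt n\le S\le\min\{T,2^{-25}n\}$, Theorem 1 gives $R^*=\Omega(T\sqrt n/S)$. The algorithm of Peng and Rubinstein (2023) is therefore optimal up to logarithms. With $q=1$, the theorem gives regret $\Omega(T)$ for every $S\le2^{-25}n$.

## 6 Extension to Visible Queries

In some applications the environment notices which experts are consulted. We now let the adversary also see the queries of earlier rounds, and we write $R^*_{\rm vis}$ for the resulting minimax regret.

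The learner can conceal its markers by querying all of $Q_t$, including experts it does not store. The next theorem shows that this is optimal up to logarithms.

**Theorem 2.** The bounds of Theorem 1 hold for $R^*_{\rm vis}$ with $d=qS/n$, over the same ranges of $S$.

*Proof of the upper bound.* Keep $k$ and $B$, and take $g=\lceil6n/q\rceil$. Query exactly $Q_t\cup\{a_t,i_t\}$, in increasing order. This set is $\mathcal F_{t+1}$-measurable, so Lemmas 1–4 remain valid.

Since $\mathbb E|Q_t|\le q/6$, the bound on the probability of an abort is unchanged. We again have $g/k=O(\Lambda/d)$. Because $d\le\min\{q,S\}$, the excluded cases are again trivial.

*Proof of the lower bound.* Keep $m$, the set $\Theta$, the epochs and the active sets. Put

$$L_0=\min\{2^{-13}n/q,\ S^2/n\}.$$

If $L_0<2$, use the earlier adversary and its analysis with $b=Sm$.

Otherwise let $L=\lfloor L_0\rfloor$ and $b=4S\lceil m/L\rceil$, and define $\delta$ from $b$ as before. Divide each epoch into *windows* of $L$ rounds, the last of which may be shorter. The adversary draws one biased vector $X$ for each window. It masks an expert that was played earlier in the epoch or queried earlier in the window. Masked experts have loss $1/2$, and every other expert $i$ has loss $X_i$.

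An unmasked expert has not yet been queried in the current window. Given the active set and the learner's observations, its expected loss is thus still $1/2-\delta$ if it is active, and $1/2$ otherwise.

Let the message of a window consist of its final state and the set of experts played in it. The number of bits needed is at most

$$S+L\log_2(en/L)\le S+3\sqrt{nL}\le4S .$$

The messages determine the state and the masks at the start of each window. So Lemma 5 applies with $\kappa w\le b$, and (8) still holds.

It remains to control the masks caused by queries. Fix the starting state of the epoch. Let $v_i(D)$ be the expected fraction of the epoch's rounds in which $i$ has been queried earlier in the same window, when the active set is $D$. Then $\sum_iv_i(D)\le qL$.

Add to $U$ all experts with $v_i(D)>1/8$. There are at most $8qL\le2^{-10}n$ of them. Hence $|U|\le n/256$, and (9) and (10) follow as before.

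Whether $i$ has been queried by a given round of a window does not depend on that window's value of $X_i$. Its conditional probability given the earlier messages is therefore the same function under $D$ and under $D\cup\{i\}$. It follows that $v_i(D\cup\{i\})-v_i(D)$ is at most the total variation distance between $P_D$ and $P_{D\cup\{i\}}$.

By Lemma 6 and (9), the expected fraction of rounds in which $\theta_m$ is masked is then at most

$$\frac18+\frac1{256}+\frac5{256}+\frac1{32}<\frac12 .$$

So (11) also holds, and the regret is at least $\delta T/8$.

In both cases,

$$b\le4S+\frac{8Sm}{L_0}\le4S+2^{16}dm+\frac{8nm}S=O(n+d\beta).$$

Hence $\delta=\Omega(\min\{1,\sqrt{n/(d\beta)}\})$. ∎

Solving the two theorems for $S$ gives the memory needed for a target accuracy.

**Corollary 1.** Let $\alpha>0$ be smaller than a suitable absolute constant. Define

$$S_0=\max\Big\{\frac{\sqrt n}\alpha,\frac n{q\alpha^2}\Big\}\ \text{ for hidden queries},\qquad S_0=\frac n{\alpha\sqrt q}\ \text{ for visible queries}.$$

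Regret at most $\alpha T$ requires $\Omega(\min\{n,S_0\})$ bits. Conversely, for an absolute constant $C'$, it is achievable with $\lceil C'\Lambda^6S_0\rceil$ bits whenever this number is at most $\min\{n,T\}$.

For example, take $q=\sqrt n$ and a small constant $\alpha$. The required memory is $\tilde\Theta(n^{1/2})$ with hidden queries and $\tilde\Theta(n^{3/4})$ with visible ones.

## 7 Conclusion

We determined the minimax regret of memory-bounded learning against an adaptive adversary within a factor $O(\log^3n)$. The result covers every horizon, every query budget, hidden and visible queries, and all memory sizes up to a constant fraction of $n$. In this range, a learner loses only logarithmic factors by erasing its memory every $\tilde\Theta(S)$ rounds.

The logarithmic gap remains open, as does the transition to $\sqrt T$ regret when the memory is nearly linear in $n$. Our lower bounds also rely on the learner naming an expert, so they do not settle the version in which it outputs only a binary prediction.
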